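# Exponential Windup in Distributed Dual Averaging: The Sharp Regret Exponent for Interior Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lesage-Landry and Callaway reported an $O(1+V_T)$ dynamic regret for distributed dual averaging, where $V_T$ is the path length of the round optima. We determine how the worst-case regret of this method grows for convex Lipschitz losses whose optima stay in a fixed convex body in the interior of the decision set. In every dimension above one, the growth is exponential. On a doubly stochastic ergodic network, a tuned constant step size gives regret $O(\sqrt T e^{\kappa V_T})$, where $\kappa$ is determined by the Funk metric of the decision set. For every $\kappa'<\kappa$, any common sequence of proximal functions and step sizes fixed in advance has worst-case regret $\Omega(\min\{T,\sqrt T e^{\kappa' B}\})$ under a path length budget $B\ge1$. The regret therefore turns linear at path length about $(\ln T)/(2\kappa)$. In dimension one, it can be kept sublinear for every known budget $o(T)$.

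## I. Introduction

Real-time demand response requires many loads to follow a moving optimum while communicating only locally. Distributed dual averaging [2], [3] is attractive for this task because each agent stores and transmits a single vector, a running sum of gradients. Lesage-Landry and Callaway [1] applied it to commercial buildings and concluded that its dynamic regret is $O(1+V_T)$, hence sublinear whenever $V_T=o(T)$.

Their analysis assumes a finite bound $Y$ on all dual vectors that project onto the optima. For a differentiable proximal function, this requires the optima to be interior. Interior optima exclude the familiar form of windup, in which the gradient sum grows while the optimum rests on the boundary.

In this work, we ask what the best version of the method can guarantee for interior optima. We find a second form of windup. While the optimum stands still, the gradients can steer the dual vector around a level set of an energy function. A move of the optimum then multiplies that energy. We identify the exact multiplier, which does not depend on the proximal function.

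*Related work.* Distributed mirror descent attains $O(\sqrt{T(1+V_T)})$ when $V_T$ is known [4]. Gradient and mirror methods attain $O(1+V_T)$ for smooth losses that are strongly convex [5], [7], or whose gradients vanish at the optima [6].

The closest negative result is due to Jacobsen and Cutkosky [8, Thm. 2]. They prove linear regret at path length 2 for a class of gradient-sum methods on $[-1,1]$. Mhaisen and Iosifidis trace this failure to the growth of the dual state and remove it by pruning [9]. They also extend the lower bound to partially lazy updates [10]. Both lower bounds use linear losses with optima at the endpoints of an interval, and that one-dimensional failure disappears for interior optima (Proposition 1). We know of no earlier exponential rate for interior optima.

Our energy is the Fenchel coupling of [11]. The orthogonal steps in Lemma 1 come from [12], and grouping rounds into blocks is also used in the network lower bounds of [13]. See [14] for the Funk metric.

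Our contributions, all for interior optima, are the following:

- We bound the regret on doubly stochastic ergodic networks by the exponential of the Funk length of the optima (Theorem 1).
- In dimension at least two, we prove that the exponent is sharp for all common proximal functions and step sizes fixed in advance. On the ring, the dependence of the local regret on the number of agents is also sharp (Theorem 2).
- We show that scalar problems escape this growth. In the plane, we give one smooth, strongly convex loss sequence with $V_T=O(\log T)$ on which Euclidean dual averaging has linear regret under every step size rule, including adaptive ones (Section IV).

## II. Preliminaries

*Notation.* There are $n$ agents and $T$ rounds. The decision set $\mathcal X\subset\mathbb R^m$ is compact and convex. We write $\|\cdot\|$ for a given norm, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean norm. Agent $i$ plays $x_{i,t}$ and has loss $f_{i,t}$. The network loss $f_t=\frac1n\sum_i f_{i,t}$ has optimum $x_t^\star$. As in [1], the network and local regrets are
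$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\frac1n\sum_{i=1}^n f_{i,t}(x_{i,t})-f_t(x_t^\star)\Big),\qquad \mathrm{Reg}_T(j)=\sum_{t=1}^T\big(f_t(x_{j,t})-f_t(x_t^\star)\big).$$

The network matrix $P$ is row-stochastic. The *ring* has $n\ge3$ and $P_{ij}=1/3$ for $j\in\{i-1,i,i+1\}$ modulo $n$.

*Background.* The first two assumptions apply to all results.

**Assumption 1.** Each $f_{i,t}:\mathbb R^m\to\mathbb R$ is convex and differentiable, and $\|\nabla f_{i,t}\|_*\le L$ on $\mathcal X$.

**Assumption 2.** Each $f_t$ has a unique minimizer over $\mathcal X$. It lies in a fixed compact convex set $\mathcal U\subset\operatorname{int}\mathcal X$ with nonempty interior.

Let $D$ be the Euclidean diameter of $\mathcal X$, and $\Delta$ the diameter of $\mathcal U$ in $\|\cdot\|$. The next assumption is used only for upper bounds.

**Assumption 3.** The matrix $P$ is doubly stochastic, irreducible and aperiodic.

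In that case the following quantity is finite:
$$\tau=1+\max_i\sum_{k\ge0}\sum_j\big|(P^k)_{ij}-1/n\big|.$$
The random walk on the ring mixes in $O(n^2)$ steps, so there $\tau=O(n^2)$.

**Definition 1.** For distinct $u,v\in\operatorname{int}\mathcal X$, let $z$ be the point where the ray from $v$ through $u$ leaves $\mathcal X$. Set $\lambda(u,v)=|z-v|/|z-u|$ and $\lambda(u,u)=1$. For a sequence $w=(w_1,\dots,w_k)$, let
$$V(w)=\sum_{j<k}\|w_{j+1}-w_j\|,\qquad F(w)=\sum_{j<k}\ln\lambda(w_j,w_{j+1}).$$
Let $\kappa$ be the supremum of $F(w)/V(w)$ over nonconstant sequences in $\mathcal U$ with $w_k=w_1$.

The number $\ln\lambda(u,v)$ is the Funk distance from $v$ to $u$. By construction,
$$u-v=(\lambda(u,v)-1)(z-u).\tag{1}$$
Hence $0<\kappa\le1/\operatorname{dist}(\mathcal U,\partial\mathcal X)$. Write $V_T$ and $F_T$ for the two lengths of $(x_1^\star,\dots,x_T^\star)$. Closing this sequence into a cycle gives
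$$F_T\le\kappa(V_T+\Delta).\tag{2}$$

If the norm is Euclidean, $\mathcal X$ is the unit ball and $\mathcal U$ is the concentric ball of radius $\rho$, then $\kappa=1/(1-\rho^2)$. This is computed in Appendix D.

## III. Windup in Dual Averaging

Starting from $y_{i,1}=0$, the agents compute
$$x_{i,t}=\arg\min_{x\in\mathcal X}\Big\{\langle y_{i,t},x\rangle+\frac{\psi_t(x)}{\alpha_t}\Big\},\qquad y_{i,t+1}=\sum_jP_{ij}y_{j,t}+\nabla f_{i,t}(x_{i,t}).\tag{3}$$

A *schedule* is a sequence of continuous, strictly convex functions $\psi_t$ and step sizes $\alpha_t>0$, common to all agents and fixed before the first round. It may depend on $T$, $P$, $L$, $\mathcal U$ and the path length budget. The algorithm of [1] has $\psi_t=\psi$ and $\alpha_t=\beta/T$.

Define the *state* $\theta_{i,t}=-y_{i,t}$ and
$$H_t(\theta)=\max_{x\in\mathcal X}\{\langle\theta,x\rangle-\psi_t(x)/\alpha_t\}.$$
This function is convex and continuously differentiable, and $x_{i,t}=\nabla H_t(\theta_{i,t})$.

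### A. Technical lemmas

Throughout this subsection, $m\ge2$ and the schedule is fixed. Choose a Euclidean ball $\mathcal B\subset\mathcal U$, with center $o$ and radius $r$, on which $\|x-o\|\le1/2$. For $\eta>0$, let
$$\varphi_\eta(z)=\begin{cases}0,&z\le0,\\ z^2/(2\eta),&0\le z\le\eta,\\ z-\eta/2,&z\ge\eta.\end{cases}$$

A *history* specifies the local losses in an initial range of rounds, together with *targets* $u_t\in\mathcal U$ that minimize $f_t$. We restore uniqueness of the minimizers at the end. A history *ends at* $\theta$ if it leaves every agent in state $\theta$. We modify such histories in three ways.

- **Wait.** Append a round with zero losses and an unchanged target.
- **Move.** Choose a target $u$ and a vector $d$ with $0<|d|\le1$ whose *margin* $\eta=\langle d/|d|,u-\nabla H_t(\theta)\rangle$ is positive. Give every agent the loss $|d|\,\varphi_\eta(\langle d/|d|,u-x\rangle)$. The state becomes $\theta+d$, and the round contributes regret $|d|\eta/2$. In the Euclidean norm, the gradient of this loss is bounded by 1 and is $1/\eta$-Lipschitz.
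- **Erase.** Replace all earlier losses by zero and all earlier targets by $o$. The history now ends at $0$, and the functions $H_t$ are unchanged.

The next three lemmas create a state, amplify it and convert it into regret. They assume that enough rounds remain. Their proofs are in Appendices A–C.

**Lemma 1.** Let $J\ge1$ be an integer.

1. There is a history of $J$ moves, with a constant target in $\mathcal B$, that ends at a state with $|\theta|=\sqrt J$.
2. On the ring, for each integer $1\le s\le n^2/14$, there is a history of $4sJ$ rounds that ends at a state with $|\theta|=s\sqrt J$. It has a constant target in $\mathcal B$, and $|\nabla f_{i,t}|\le9$.

**Lemma 2.** Let $w=(w_1,\dots,w_k)$ lie in $\mathcal U$, and suppose $\Lambda=re^{F(w)}/(5D)\ge2$. There are $C,\eta_0>0$, depending only on $\mathcal X$, $\mathcal B$ and $w$, with the following property.

Any history that ends at Euclidean norm $R\ge1$ can, possibly after erasure, be extended to end at norm $\Lambda R$. The extension consists of at most $CR$ waits and moves, with margins at least $\eta_0$. For some $w_0\in\mathcal B$, the targets of the moves follow the list $w_0,w_1,\dots,w_k$ in order, with repetitions and omissions allowed.

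**Lemma 3.** Any history that ends at Euclidean norm $R\ge1$ can, possibly after erasure, be extended by at most $3R$ waits and moves that contribute regret at least $rR/4$. The moves share one target in $\mathcal B$ and have margins at least $r$.

### B. Regret analysis

We call a loss $S$-smooth if its gradient is $S$-Lipschitz on $\mathbb R^m$ from $\|\cdot\|$ to $\|\cdot\|_*$.

**Theorem 1 (Upper bound).** Suppose Assumptions 1–3 hold. Let $\psi_t=\psi$ be 1-strongly convex for $\|\cdot\|$, with $0\le\psi\le M$, and let $\alpha_t=\alpha$. Then the network regret and every local regret are at most
$$e^{F_T}\Big(\frac M\alpha+3\alpha\tau L^2T\Big).$$
For $\alpha=\sqrt{M/(3\tau L^2T)}$, this is at most $2L\sqrt{3M\tau T}\,e^{\kappa(V_T+\Delta)}$.

If all agents have the same $S$-smooth losses, then $\alpha=1/(2S)$ gives the bound $4SMe^{\kappa(V_T+\Delta)}$.

*Proof.* Write $H=H_t$. For $u\in\mathcal U$, define
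$$E_u(\theta)=H(\theta)-\langle\theta,u\rangle+M/\alpha\ \ge\ \max_{z\in\mathcal X}\langle\theta,z-u\rangle\ \ge\ 0.$$
By (1), $E_v(\theta)-E_u(\theta)=\langle\theta,u-v\rangle\le(\lambda(u,v)-1)E_u(\theta)$. Thus
$$E_v\le\lambda(u,v)E_u.\tag{4}$$

Let $\bar\theta_t$ and $\bar g_t$ be the averages of the states and of the observed gradients. Set $\bar x_t=\nabla H(\bar\theta_t)$ and $\ell_t=f_t(\bar x_t)-f_t(x_t^\star)\ge0$. Double stochasticity gives $\bar\theta_{t+1}=\bar\theta_t-\bar g_t$. The map $\nabla H$ is $\alpha$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$ [2]. Unrolling (3) therefore gives
$$\|\theta_{i,t}-\bar\theta_t\|_*\le L(\tau-1),\qquad \|x_{i,t}-\bar x_t\|\le\alpha L(\tau-1).\tag{5}$$

Convexity and (5) imply $\langle\bar g_t,\bar x_t-x_t^\star\rangle\ge\ell_t-2\alpha L^2(\tau-1)$. By smoothness of $H$,
$$E_{x_t^\star}(\bar\theta_{t+1})-E_{x_t^\star}(\bar\theta_t)\le-\langle\bar g_t,\bar x_t-x_t^\star\rangle+\frac\alpha2\|\bar g_t\|_*^2\le-\ell_t+2\alpha\tau L^2.\tag{6}$$

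Put $x_{T+1}^\star=x_T^\star$ and $Z_t=E_{x_t^\star}(\bar\theta_t)+\sum_{s<t}\ell_s$. Then $Z_1\le M/\alpha$, and (4) and (6) yield
$$Z_{t+1}\le\lambda(x_t^\star,x_{t+1}^\star)\,(Z_t+2\alpha\tau L^2).$$
Hence $\sum_t\ell_t\le e^{F_T}(M/\alpha+2\alpha\tau L^2T)$. By (5), each regret exceeds this sum by at most $\alpha\tau L^2T$. The first bound follows, and (2) gives the second.

With identical losses, all states coincide. Smoothness gives $\|\bar g_t\|_*^2\le2S\ell_t$, because an interior optimum is a global minimizer. For $\alpha=1/(2S)$, the middle expression in (6) is then at most $-\ell_t/2$. The same recursion gives $\frac12\sum_t\ell_t\le e^{F_T}M/\alpha$. ∎

**Theorem 2 (Lower bound).** Let $m\ge2$ and $0<\kappa'<\kappa$. There is $c>0$, depending only on $\mathcal X$, $\mathcal U$, the norm and $\kappa'$, such that the following holds. Take any $T\ge1/c$, any $B\ge1$, any row-stochastic $P$ and any schedule. For each statement below, there are losses that satisfy it, meet Assumptions 1 and 2, and have $V_T\le B$.

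(a) The agents have identical losses, and for all $j$,
$$\mathrm{Reg}_T=\mathrm{Reg}_T(j)\ge cL\min\{T,\sqrt T e^{\kappa'B}\}.$$

(b) If $P$ is the ring, then for all $j$,
$$\mathrm{Reg}_T(j)\ge cL\min\{T,n\sqrt T e^{\kappa'B}\}.$$

(c) For a given $S>0$, the agents have identical $S$-smooth losses, and for all $j$,
$$\mathrm{Reg}_T=\mathrm{Reg}_T(j)\ge c\min\{L,S\}\min\{T,e^{\kappa'B}\}.$$

*Proof.* Multiplying the losses by a constant and dividing the step sizes by it leaves the decisions unchanged. Since the schedule is arbitrary, it suffices to build losses whose gradients, and in (c) whose smoothness, are bounded by constants.

Choose a cycle in $\mathcal U$ with $F/V>\kappa'$. Repeating it sufficiently often gives a sequence $w$ for which
$$\Lambda=\frac{re^{F(w)}}{5D}\ge\max\{2,e^{\kappa'W}\},\qquad\text{where } W=V(w)+3\Delta.$$
Take $C$ from Lemma 2, put $K=2(C+3)$, and assume $T\ge K^2$.

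Suppose that an initial history has at most $T/2$ rounds, has a constant target in $\mathcal B$, and ends at norm $R_0\in[1,T/K]$. Let $q\ge0$ be the largest integer with
$$qW+1\le B\qquad\text{and}\qquad \Lambda^qR_0\le T/K.$$
Apply Lemma 2 $q$ times, apply Lemma 3, and wait until round $T$. Since $\Lambda\ge2$, the lemmas use at most $(C+3)\Lambda^qR_0\le T/2$ rounds.

To bound the path length of the targets, insert the point $o$ between consecutive phases. Each use of Lemma 2 then costs at most $W$, and the first and last phases cost at most $1/2$ each. The total is at most $B$.

Every round contributes nonnegative local regret. By Lemma 3 and the maximality of $q$,
$$\mathrm{Reg}_T(j)\ge\frac r4\Lambda^qR_0\ge\frac r4\min\Big\{\frac T{K\Lambda},\ R_0e^{\kappa'(B-1-W)}\Big\}.\tag{7}$$

It remains to choose the initial history.

For (a), Lemma 1(1) gives $R_0=\sqrt{\lfloor T/2\rfloor}\le T/K$.

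For (b), the case $n=3$ follows from (a). For $n\ge4$, use Lemma 1(2) with $s=\lfloor\min\{n^2/14,T/K^2\}\rfloor$ and $J=\lfloor T/(8s)\rfloor$. Then $\sqrt{sT}/4\le R_0\le T/K$, so $R_0$ is at least a constant times $\min\{n\sqrt T,T\}$.

For (c), choose a unit vector $d$ with $\langle d,o-\nabla H_1(0)\rangle\ge0$, and make one move with target $o+rd$. Then $R_0=1$. All margins in the construction are at least $\min\{r,\eta_0\}$, which bounds the smoothness.

Finally, add $\mu|x-u_t|^2$ to every local loss, so that $u_t$ becomes the unique optimum. The loss gradients and the maps $\nabla H_t$ are continuous, so the regrets are continuous in $\mu$. For small $\mu>0$, at least half of (7) remains. In (a) and (c) all agents have the same state, so the network and local regrets agree. ∎

Because $\tau=O(n^2)$ on the ring, the factor $n$ in (b) matches Theorem 1. Part (c) shows that the horizon-free bound for smooth losses also has the best exponent.

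**Corollary 1 (Threshold for linear regret).** Fix $m\ge2$, $b>0$ and a network satisfying Assumption 3. Over losses satisfying Assumptions 1 and 2 with $V_T\le b\ln T$, the smallest worst-case regret of any schedule is
$$T^{\min\{1,\ 1/2+\kappa b\}+o(1)}.$$
It is $\Theta(T)$ when $b>1/(2\kappa)$. Both statements hold for the network and the local regret.

*Proof.* Combine Theorem 1 and the trivial $O(T)$ bound with Theorem 2(a), taking $\kappa'$ arbitrarily close to $\kappa$. ∎

For concentric Euclidean balls of radii 1 and $\rho$, the threshold is $V_T=\frac{1-\rho^2}{2}\ln T$.

## IV. Scalar and Planar Decisions

### A. Scalar decisions

The demand response problem in [1] has a single price as its decision variable. Exponential windup cannot occur in that dimension.

**Proposition 1.** Suppose Assumptions 1–3 hold with $\mathcal X=[-1,1]$, $\|\cdot\|=|\cdot|$, $\psi_t(x)=x^2/2$ and $\alpha_t=\alpha$. Then both regrets are at most
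$$\frac{1+V_T}\alpha+3\alpha\tau L^2T+\tau LV_T.$$

*Proof.* If $\bar\theta_t\ge1/\alpha+L(\tau-1)$, then by (5) every agent plays 1. In that case $\bar g_t=f_t'(1)\ge0$, so $\bar\theta_t$ cannot increase. A single round changes it by at most $L$. By symmetry, $|\bar\theta_t|\le1/\alpha+L\tau$ for all $t$.

We may therefore replace (4) along the trajectory by $E_v-E_u\le(1/\alpha+L\tau)|u-v|$. Summing (6) and applying (5) finishes the proof. ∎

Tuning $\alpha$ to a known budget $B$ gives $O(L\sqrt{\tau T(1+B)}+\tau LB)$, which is sublinear for $B=o(T)$.

### B. A planar example

The losses in Theorem 2 depend on the schedule. For the Euclidean proximal function, one explicit sequence defeats every step size rule.

**Proposition 2.** Let $\mathcal X$ be the Euclidean unit disc, $\psi_t(x)=|x|^2/2$ and $0<\rho<1$. There is a loss sequence, common to all agents, with $|x_t^\star|=\rho$ and $V_T\le2+4\ln T$. The losses are 2-Lipschitz on $\mathcal X$, $\rho^2/64$-strongly convex and $3/\rho$-smooth. For every row-stochastic $P$ and all positive step sizes, even adaptive and agent-dependent ones, both regrets are at least $\rho T/4$.

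*Proof.* Put $\varepsilon=\rho/4$ and $\mu=\varepsilon^2/4$. Let $z_1=0$, let $v_1$ be a unit vector, and set $z_{t+1}=z_t+v_t$. For $t\ge2$, let $v_t$ be $z_t/|z_t|$ rotated counterclockwise by $\arccos\varepsilon$. Define
$$f_t(x)=\varphi_{\rho/2}(\rho-\langle v_t,x\rangle)+\frac\mu2|x-\rho v_t|^2.$$
These losses have the stated regularity, and their minimum is $0$ at $x_t^\star=\rho v_t$.

We have $|z_t|\ge\varepsilon(t-1)$. For $t\ge2$, the angle between $z_t$ and $z_{t+1}$ is thus at most $1/(|z_t|+\varepsilon)\le1/(\varepsilon t)$. Summing gives $V_T\le2+4\ln T$.

We prove by induction that $|\theta_{i,t}-z_t|\le2\mu(t-1)$ for all $i$. For $t\ge2$, this bound is at most $\varepsilon|z_t|/2$. The unit vectors along $\theta_{i,t}$ and $z_t$ then differ by at most $\varepsilon$. Whatever the step size, $x_{i,t}$ is a nonnegative multiple of $\theta_{i,t}$ with norm at most 1. Hence
$$\langle v_t,x_{i,t}\rangle\le2\varepsilon=\rho/2.$$
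This also holds at $t=1$, where $x_{i,1}=0$.

It follows that $\nabla f_t(x_{i,t})$ is within $2\mu$ of $-v_t$, and row-stochasticity completes the induction. The same inequality gives $f_t(x_{i,t})\ge\rho/4$ in every round. ∎

Projected gradient descent has regret $O(1+V_T)=O(\log T)$ on this sequence [5].

The example also shows why the $O(1+V_T)$ conclusion of [1] fails. First, the dual vectors grow linearly, contrary to [1, Lemma 3]. The proof of that lemma uses powers of the entries of $P$ in place of entries of its powers. Second, $Y$ depends on the horizon. Here $Y\ge\rho/\alpha=\rho T/\beta$, so the term $\beta LY$ in [1, Thm. 1] is itself linear in $T$.

## V. Conclusion

For interior optima in dimension at least two, the worst-case regret of dual averaging with a fixed common schedule grows exponentially in the path length until it is linear in $T$. The best exponent is $\kappa$, and a constant step size attains it. The lower bounds concern the recursion (3), so they do not cover restarts, discounting or pruning. We leave open the subexponential factors in the path length, and whether the ring factor $n$ is also necessary for the network regret.

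## Appendix

### A. Proof of Lemma 1

Take $s=1$ in part 1. For every $\theta$, fix a unit vector $v(\theta)\perp\theta$. Only finitely many states can be reached from $0$ by at most $J$ steps $\theta\mapsto\theta\pm sv(\theta)$. We can therefore choose $u\in\mathcal B$ with
$$\langle v(\theta),u-\nabla H_t(\theta)\rangle\ne0$$
for all these states and all $t\le T$. Each step adds $s^2$ to $|\theta|^2$, so it suffices to realize one step with target $u$.

In part 1, one of the moves $\pm v(\theta)$ has positive margin.

In part 2, we use a block of $4s$ rounds. Choose $v=\pm v(\theta)$ so that $\eta_t=\langle v,u-\nabla H_t(\theta)\rangle$ is positive in at least $s$ of the middle $2s$ rounds. Call $s$ such rounds *active*.

Let $\xi_i=-\cos(2\pi i/n)$ and $A=\{i:\xi_i\le-1/2\}$. Then $\sum_i\xi_i=0$ and $|A|=2\lfloor n/6\rfloor+1\ge n/5$. Moreover,
$$(I-P)\xi=\tfrac23\big(1-\cos(2\pi/n)\big)\xi,$$
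whose entries have magnitude at most $14/n^2\le1/s$.

We prescribe the states $\theta_{i,t}=\theta+h_{i,t}v$, with $h_t=p_t\xi+q_t\mathbf 1$ and initially $p=q=0$:

- In each of the first $s$ rounds, $p$ rises by 2.
- In each active round, $q$ rises by 1.
- In each of the last $s$ rounds, $p$ falls by 2.

The block ends at the common state $\theta+sv$. The vector $b_t=h_{t+1}-Ph_t$ has entries of magnitude at most 4. Its average is 1 in active rounds and 0 otherwise. The prescribed states arise if agent $i$ observes the gradient $-b_{i,t}v$.

In an inactive round, take $f_{i,t}(x)=-b_{i,t}\langle v,x\rangle$, so that $f_t=0$. In an active round, set $a_i=n/|A|\le5$ for $i\in A$ and $a_i=0$ otherwise, and take
$$f_{i,t}(x)=(a_i-b_{i,t})\langle v,x\rangle+a_i\varphi_{\eta_t}(\langle v,u-x\rangle).$$
For $i\in A$ we have $h_{i,t}\le0$, so monotonicity of $\nabla H_t$ gives $\langle v,u-x_{i,t}\rangle\ge\eta_t$. Every agent thus observes $-b_{i,t}v$. The network loss is $\varphi_{\eta_t}(\langle v,u-x\rangle)$, which $u$ minimizes. All gradients have norm at most 9. ∎

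### B. Proof of Lemma 2

For a convex function $\Phi$, call a directed segment $[p,q]$ *descending* if the directional derivative $\Phi'(q;q-p)$ is negative. Equivalently, $\Phi(q+s(q-p))<\Phi(q)$ for some $s>0$. This condition is open in $(p,q)$. By convexity, the slope at every point of the segment is at most the slope at $q$.

*Step 1: Travel along level sets.* Let $\Phi:\mathbb R^m\to\mathbb R$ be convex, with bounded sublevel sets and minimum $0$. We claim that if $0<\Phi(b)<\Phi(a)$, then a finite chain of descending segments leads from $a$ to $b$.

Translate so that $\Phi(0)=0$, and work in a plane containing $0$, $a$ and $b$. This is where $m\ge2$ is used. Let $O$ consist of $a$ and all endpoints of chains from $a$. By openness, if $p\in\overline O$ and $[p,q]$ is descending, then $q\in O$.

Let $G=\overline O\cup\{\Phi\le\Phi(b)\}$, a compact set. Choose $\delta>0$ such that $\Phi(z)<\Phi(b)$ for $|z|\le\delta$. Suppose $q$ lies strictly between such a point $z$ and some $p\in G$. Either $\Phi(q)\le\Phi(b)$, or $p\in\overline O$ and $[p,q]$ is descending. In both cases $q\in G$.

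Thus $G$ is star-shaped about every point of this disc. Its gauge $N$ therefore satisfies $N(p+q)\le N(p)+|q|/\delta$. It follows that the curve $\{N=1\}$ has a Lipschitz parametrization $\gamma(\omega)$ by polar angle. The function $\chi=\Phi\circ\gamma$ is Lipschitz and at least $\Phi(b)$.

Consider an angle at which $\gamma$ and $\chi$ are differentiable, and suppose $\chi'\ne0$. Then $\chi>\Phi(b)$ there, so $\gamma\in\overline O$. Reversing orientation if necessary, we have $\Phi'(\gamma;\gamma')=\chi'<0$. For small $\varepsilon>0$, the direction $v=\gamma'+\varepsilon\gamma$ also has $\Phi'(\gamma;v)<0$. Hence $\gamma+hv\in O$ for all small $h>0$. However,
$$N(\gamma+hv)=N\big((1+\varepsilon h)\gamma(\omega+h)\big)+o(h)=1+\varepsilon h+o(h)>1,$$
a contradiction.

So $\chi$ is constant, and it is at least $\Phi(a)$ because $a\in G$. The point $b$ then lies strictly between $0$ and a point of $\overline O$. The segment from that point to $b$ is descending, which proves the claim.

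*Step 2: Gain from a change of target.* Let $\mathcal H$ be the set of convex functions $H:\mathbb R^m\to\mathbb R$ with $H(0)=0$ and all subgradients in $\mathcal X$. Suppose $H\in\mathcal H$ is such that $H-\langle\cdot,u\rangle$ has bounded sublevel sets for every $u\in\mathcal U$. Let $\Phi_u$ be this function minus its minimum.

We claim that for $u\ne v$ in $\mathcal U$ and $E>0$, some point $b$ satisfies
$$\Phi_u(b)=E,\qquad \Phi_v(b)\ge\lambda(u,v)E.\tag{8}$$

Let $b$ maximize $\langle u-v,\cdot\rangle$ on $\{\Phi_u\le E\}$. Then $\Phi_u(b)=E$. Slater's condition gives $s>0$ and $x\in\partial H(b)$ with $u-v=s(x-u)$. Since $x\in\mathcal X$, (1) implies $1+s\ge\lambda(u,v)$. If $z$ minimizes $\Phi_u$, convexity gives $E\le\langle x-u,b-z\rangle$. Therefore
$$\Phi_v(b)\ge\Phi_v(b)-\Phi_v(z)=E+\langle u-v,b-z\rangle\ge(1+s)E.$$

*Step 3: A path for one function.* Fix any $H\in\mathcal H$ and a unit vector $e$. We construct a chain from $0$ or $e$ to the sphere of radius $\Lambda$, contained in the ball of that radius. Its segments will be descending for $H-\langle\cdot,w_j\rangle$, with $j$ nondecreasing and $w_0\in\{o\pm re\}$.

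Let $\sigma$ be the support function of $\mathcal X$. Replace $H$ by
$$q\mapsto\min_{|p|\le2\Lambda}\{H(p)+\sigma(q-p)\}.$$
This function lies in $\mathcal H$ and agrees with $H$ for $|q|\le2\Lambda$, so the replacement does not affect our goal. It is at least $\sigma$ minus a constant, so Step 2 applies.

The quantity $\Phi_u(e)-\Phi_u(0)=H(e)-\langle e,u\rangle$ differs by $2r$ between $u=o+re$ and $u=o-re$. Hence $\Phi_{w_0}(p_0)\ge r$ for some $w_0\in\{o\pm re\}$ and $p_0\in\{0,e\}$. Start at $p_0$.

For $j=0,\dots,k-1$, proceed as follows from the current point $a$. If $w_j=w_{j+1}$, stay. Otherwise, use Step 1 to travel to the point $b$ of (8), with $u=w_j$, $v=w_{j+1}$ and $E=2^{-1/k}\Phi_{w_j}(a)$. At the final point,
$$\Phi_{w_k}\ge r\exp(F(w))/2>2D\Lambda.$$

If the chain has met the sphere, truncate it at the first meeting. Otherwise, $\Phi_{w_k}$ is positive on the whole closed ball, because it is $D$-Lipschitz. Heading toward its minimizer then gives a descending segment that ends on the sphere.

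*Step 4: Time-varying functions.* A *plan* records the choice between $0$ and $e$, the sign in $w_0=o\pm re$, the subsequent vertices, the target index of each segment, and a number $\eta>0$. It is *valid* for $(e,H)$ if every segment $[p,q]$, with its target $u$, satisfies
$$H(q+s(q-p))-H(q)-s\langle q-p,u\rangle<-\eta s|q-p|\quad\text{for some }s>0.$$

Validity is an open condition in $(e,H)$ under locally uniform convergence. Step 3 supplies a valid plan for every pair. By the Arzelà–Ascoli theorem, the product of the unit sphere and $\mathcal H$ is compact. Finitely many of these plans, say $Q$, therefore cover all pairs. Let $N_0$ bound their numbers of segments, and let $\eta_0$ be their smallest $\eta$.

Now let the history end at $\theta=Re$. Assign to each of the next $QN_0\lceil2\Lambda R\rceil$ rounds one of the $Q$ plans that is valid for $e$ and
$$\widehat H_t(q)=\big(H_t(Rq)-H_t(0)\big)/R\ \in\ \mathcal H.$$
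Some plan is assigned to at least $N_0\lceil2\Lambda R\rceil$ rounds. Erase the history if this plan starts at $0$.

In the rounds assigned to this plan, follow its chain dilated by $R$, using steps of length at most 1 that stop at each vertex. Wait in all other rounds. Each dilated segment has length at most $2\Lambda R$, so the chain is completed. Since $\nabla\widehat H_t(q)=\nabla H_t(Rq)$, every step is a move of margin at least $\eta_0$. The lemma follows with $C=3QN_0\Lambda$. ∎

### C. Proof of Lemma 3

Write $\theta=Re$ and $k=\lceil R/2\rceil$. Among the next $2k\le3R$ rounds, select $k$ in which $\langle e,\nabla H_t(\theta/2)-o\rangle$ is always nonnegative or always nonpositive. Wait in the others.

In the first case, move by $-e$ with target $o-re$ in each selected round. In the second, erase the history and move by $e$ with target $o+re$. Each move begins before the state has passed $\theta/2$. By monotonicity of $\nabla H_t$, its margin is at least $r$. The regret is at least $kr/2\ge rR/4$. ∎

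### D. The exponent for balls

Let the line through $u$ and $v$ meet the unit sphere at $a$ and $b$, in the order $a,u,v,b$. For $x$ on this chord, $|x-a||x-b|=1-|x|^2$. Hence
$$\frac{\lambda(u,v)}{\lambda(v,u)}=\frac{1-|v|^2}{1-|u|^2}.$$
These ratios cancel around a cycle. On a cycle, each term of $F$ can thus be replaced by
$$\frac12\ln\big(\lambda(u,v)\lambda(v,u)\big)=\int_{[u,v]}\frac{|a-b|}{2(1-|x|^2)}\,ds\le\frac{|u-v|}{1-\rho^2}.$$
Short radial segments ending at radius $\rho$, traversed in both directions, approach equality. Therefore $\kappa=1/(1-\rho^2)$. ∎

## References

[1] A. Lesage-Landry and D. S. Callaway, "Dynamic and distributed online convex optimization for demand response of commercial buildings," arXiv:2002.00099, 2020.

[2] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Autom. Control*, 2012.

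[3] S. Hosseini, A. Chapman, and M. Mesbahi, "Online distributed convex optimization on dynamic networks," *IEEE Trans. Autom. Control*, 2016.

[4] S. Shahrampour and A. Jadbabaie, "Distributed online optimization in dynamic environments using mirror descent," *IEEE Trans. Autom. Control*, 2018.

[5] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," *IEEE CDC*, 2016.

[6] T. Yang, L. Zhang, R. Jin, and J. Yi, "Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient," *ICML*, 2016.

[7] N. Eshraghi and B. Liang, "Improving dynamic regret in distributed online mirror descent using primal and dual information," arXiv:2112.03504, 2021.

[8] A. Jacobsen and A. Cutkosky, "Parameter-free mirror descent," *COLT*, 2022.

[9] N. Mhaisen and G. Iosifidis, "On the dynamic regret of following the regularized leader: Optimism with history pruning," *ICML*, 2025.

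[10] N. Mhaisen and G. Iosifidis, "Partially lazy gradient descent for smoothed online learning," arXiv:2601.15984, 2026.

[11] P. Mertikopoulos and W. H. Sandholm, "Learning in games via reinforcement and regularization," *Math. Oper. Res.*, 2016.

[12] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," *COLT*, 2008.

[13] Y. Wan et al., "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173, 2024.

[14] A. Papadopoulos and M. Troyanov, "From Funk to Hilbert geometry," in *Handbook of Hilbert Geometry*, EMS, 2014.
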